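# Co-clustering of Fuzzy Lagged Data without Doubling the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy lagged co-cluster is a set of rows that follow a common profile on a set of columns, up to an error $w$, a lag for each row and a bounded displacement of each entry. Shaham, Sarne and Ben-Moshe proposed a Monte-Carlo algorithm that aims to encompass an optimal cluster by one of error $2w$. We give a deterministic polynomial-time algorithm that keeps the error at $w$. For any matrix and fixed $\gamma,\delta>0$, it encompasses every cluster that occupies a $\gamma$ fraction of the columns, however few rows it has. In each mined row, at most a $\delta$ fraction of the cells may be exceptions. Every added row nearly fits the original cluster. A cluster that no outside row or column nearly fits is recovered exactly. Exceptions cannot be dispensed with: we show that the earlier guarantee is false as stated, and that attaining it is NP-hard. Without fuzziness, and for $\gamma\le\delta$, our run-time exponent is optimal up to a constant factor.

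## 1. Introduction

Objects that respond to a common cause seldom respond at the same moment. A follower repeats a leader's movements after a delay, and the delay drifts. In a matrix of objects against time, such a group occupies only some of the rows and columns, and its entries are not aligned.

Co-clustering [3] addresses the choice of rows and columns, and lagged co-clustering [14] adds a delay for each row. Shaham, Sarne and Ben-Moshe [15] also allow each entry to be displaced by up to $F$ positions. For example, take the profile $(1,5,2)$ on columns $2,5,8$. A row with offset 3, lag 1 and displacements $(0,-1,1)$ shows values within $w$ of $(4,8,5)$ at positions $3,5,10$.

The main theorem of [15] (Theorem 2, which rests on Theorem 1) concerns an optimal cluster of error $w$ in an $m\times n$ matrix. The cluster has at least $\beta m$ rows and between $\gamma n$ and $\gamma'n$ columns, and the proof needs $3\gamma'(2F+1)<1$. The theorem asserts that, with probability $1/2$, their algorithm returns exactly its rows and lags, and a superset of its columns of at most twice the size, with error $2w$.

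The main contribution of this paper is an algorithm, **CFLC** (committee-based fuzzy lagged co-clustering), that removes the factor 2 in the error. Its guarantee, Theorem 2 below, compares as follows.

| | Asserted in [15] | Proved here |
|---|---|---|
| Error | $2w$ | $w$, outside a $\delta$ fraction of each row |
| Success | probability $1/2$ | deterministic |
| Clusters encompassed | an optimal one | all, simultaneously |
| Rows required | at least $\beta m$ | any number |
| Fraction of columns | from $\gamma$ to below $\frac1{3(2F+1)}$ | from $\gamma$ to 1 |
| Added rows | none | only nearly fitting ones |
| Added columns | up to a factor 2 | nearly fitting ones, plus a $\delta$ fraction |
| Overhead for separated clusters | factor 2 in error and columns | none |

The allowances for exceptions and for nearly fitting rows do not appear in [15]. However, the assertion made there fails on explicit matrices. Unless NP = RP, no polynomial-time algorithm can fulfil it, even with 2 replaced by any other error ratio. Our theorem therefore corrects that guarantee as well as sharpening it.

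The main idea is to replace the random discriminating set by a *committee* of rows. Each column ranks the rows of the cluster by their deviation from the profile. A theorem from voting theory [6] then supplies $O(1/\delta)$ rows that bracket every other row on almost all columns.

Section 2 gives the model and the hardness results. Section 3 presents the algorithm, its run-time, its guarantee and extensions. Section 4 discusses related work, and Section 5 concludes.

## 2. Model

Let $A$ be a real $m\times n$ matrix with $m,n\ge2$. Fix an error $w\ge0$ and an integer fuzziness $0\le F<n$. Put $N=mn$ and $g=2F+1$. We write $\log$ for the base-2 logarithm.

A *lagged row* is a pair $x=(i,t)$ in $X=[m]\times\{-n,\dots,n\}$. The *cell* $(x,j)$, for $j\in[n]$, holds the set
$$V(x,j)=\{A_{i,j+t+f}:\ |f|\le F,\ 1\le j+t+f\le n\}.$$
The cell *fits* a pair of reals $(r,c)$ if $|v-r-c|\le w$ for some $v\in V(x,j)$. Such a $v$ is a *witness*.

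**Definition 1.** Let $L\subseteq X$ and $J\subseteq[n]$ be nonempty. Given *offsets* $R\in\mathbb R^L$ and a *profile* $C\in\mathbb R^J$, an *exception* is a cell $(x,j)\in L\times J$ that does not fit $(R_x,C_j)$. The pair $(L,J)$ is a *$\delta$-cluster of error $w$* if, for some $R$ and $C$, every $x\in L$ has at most $\delta|J|$ exceptions. A *cluster* is a $0$-cluster. A pair $(L,J)$ *encompasses* $(L^*,J^*)$ if $L\supseteq L^*$ and $J\supseteq J^*$.

The set $L$ is the pair $(I,T)$ of rows and lags in [15]. We apply lags and displacements to the matrix index, as the algorithm and the defining ratio of [15] do. As in that algorithm, a row may be listed with several lags; surplus lags can always be deleted. An *optimal* cluster maximizes a non-decreasing objective $\mu(|I|,|J|)$ subject to $|I|\ge\beta m$ and $|J|\ge\gamma n$.

**Definition 2.** Let $(L^*,J^*)$ be a cluster with offsets $R^*$ and profile $C^*$.

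- A lagged row $x$ is *$\delta$-close* if, for some $r$, the cell $(x,j)$ fits $(r,C^*_j)$ for all but at most $\delta|J^*|$ columns $j\in J^*$.
- A column $j$ is *$\delta$-close* if, for some $c$, the cell $(x,j)$ fits $(R^*_x,c)$ for all but at most $\delta|L^*|$ rows $x\in L^*$.
- The cluster is *row-separated* if no lagged row outside $L^*$ is $\delta$-close. It is *separated* if, in addition, no column outside $J^*$ is $\delta$-close.
- A column $s\in J^*$ is *sharp* if $A_{i,s+t}$ is a witness for every $(i,t)\in L^*$. When $F=0$, every column of $J^*$ is sharp.

### 2.1 Hardness Results

Throughout this subsection $F=0$. In [15], a set $S\subseteq J^*$ *discriminates* with respect to $p\in L^*$ if the lagged rows $x$ for which $(\{x,p\},S)$ is a cluster are exactly those of $L^*$.

Given a bipartite graph $G$ on $[m]\times[n]$, define $A^G_{i,j}=3^j$ if $(i,j)$ is an edge, and $A^G_{i,j}=3^{in+j}$ otherwise. Every biclique, with zero lags, is a cluster of error 0. For $w<1/4$ there is a converse:

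> $(*)$ If two distinct lagged rows and two distinct columns form a cluster of $A^G$, then the two lags are equal and all four matrix positions are edges.

Indeed, the entries are integers and $4w<1$, so
$$A_{i,j+t}+A_{i',j'+t'}=A_{i,j'+t}+A_{i',j+t'}.$$
A sum of two powers of 3 determines its terms, and the entries of a row are distinct. Hence $A_{i,j+t}=A_{i',j+t'}$, and likewise for $j'$. Different positions hold equal entries only if they are edges in the same column.

**Observation 1.** (a) For $\beta=\gamma=1/2$, $\mu=\min(|I|,|J|)$ and any ratio $\alpha\ge1$, it is NP-hard to find a cluster of error $\alpha w$ whose objective is at least the optimum for error $w$.

(b) There are arbitrarily large matrices with an optimal cluster such that $|J^*|=n/4$ and no proper subset of $J^*$ discriminates.

*Proof.* (a) Maximum balanced biclique is NP-hard [5, GT24]. Given a graph with $\nu\ge2$ vertices per side, add $\nu$ vertices to each side, each adjacent to the entire opposite side. The optimum grows by exactly $\nu$, so it meets the size constraints. Take $w<1/(4\alpha)$ and apply $(*)$.

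(b) Take $2h$ rows and $4h$ columns. For $i\le h$, join row $i$ to $[h]$ and row $h+i$ to $[h]\setminus\{i\}$. Let $w<1/4$, $\beta=1/2$ and $\gamma=1/4$. By $(*)$, the only feasible cluster is $[h]\times[h]$, up to a common shift. A set $S$ that omits column $i$ admits row $h+i$. ∎

Part (b) contradicts Theorem 1 of [15], according to which most subsets of logarithmic size discriminate. The proof there bounds the number of misleading columns by $3|J^*|$ and divides by $n$, although $S$ is drawn from $J^*$. The next observation shows that a difficulty remains even when discriminating sets are abundant.

**Observation 2.** (a) For $\beta=1$, $\gamma=1/2$ and $1\le\alpha<2$, it is NP-hard to find a cluster on all rows, of error $\alpha w$, with at least as many columns as the widest one of error $w$. This holds even if the latter is row-separated with $\delta=1/2$.

(b) The bound $|J|\le2|J^*|$ of [15, Theorem 2] can fail even if every subset of $J^*$ with at least two elements discriminates.

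*Proof.* Let $H$ be a graph on $[n]$ with at least one edge, and let $w=1$. Create a row $i$ for each ordered pair $(a,b)$ of adjacent vertices. Put $A_{i,j}=100\cdot3^j+d_{i,j}$, where $d_{i,a}=2$, $d_{i,b}=-2$, and $d_{i,j}=0$ otherwise. An independent set gives a cluster on all rows, with zero lags, offsets $\pm1$ and error 1.

In a cluster of error below 2, every $2\times2$ alternating sum is below 8 in absolute value. Two different lags would make it at least $100-8$. So if there are at least two columns, all lags equal some $t$. If all rows are present, then $J+t$ is independent, since the rows $(a,b)$ and $(b,a)$ give an alternating sum of 8 on columns $a,b$.

Adding $n$ isolated vertices ensures the size constraint, so (a) follows from the hardness of maximum independent set. Row separation holds once $|J^*|\ge3$, because a row with a different lag fits at most one column of $J^*$.

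For (b), let $H$ consist of $n/4\ge2$ disjoint copies of $K_4$, with $\beta=1$ and $\gamma=1/4$. Then $|J^*|=n/4$, and any two columns of $J^*$ discriminate. The column phase of [15] picks a column $s$ and adds each $j$ for which the differences $A_{i,j}-A_{i,s}$ lie in a window of width $4w$. All $n-3$ columns not adjacent to $s$ qualify. ∎

Our last observation bounds the run-time from below, with no complexity assumption.

**Observation 3.** Fix $\delta\le1/8$ and $\gamma$ such that $k=\lfloor\ln(1/\gamma)/(16\delta)\rfloor\ge2$. There are arbitrarily large matrices for which $\Omega(N^{k/2})$ $\delta$-clusters are needed to encompass all clusters with at least $\gamma n$ columns.

*Proof.* Choose a prime $p\in[1/(8\delta),1/(4\delta)]$. The columns are the points of $\mathbb F_p^d$, with $d$ large. The rows are the nonzero linear forms, up to scalars. Join each form to the points where it is nonzero, and take $A^G$ with $w=0$. Any $k$ independent forms give a cluster with zero lags and
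$$(1-1/p)^kn\ge e^{-k/(p-1)}n\ge\gamma n$$
columns. There are $\Omega(m^k)=\Omega(N^{k/2})$ such clusters.

Suppose a $\delta$-cluster $(L,J)$ encompasses one of them and has $\ell$ rows of lag zero. Any two of these rows fit simultaneously on at least $(1-2\delta)|J|\ge2$ columns. By $(*)$, each of the $\ell$ forms vanishes on at most a $2\delta\le1/(2p)$ fraction of $J$.

The number of these forms that vanish at a uniform point has mean $\ell/p$. By pairwise independence, its variance is at most $\ell/p$. Its mean on $J$ is at most $\ell/(2p)$. Hence $\gamma(\ell/(2p))^2\le\ell/p$, that is, $\ell\le4p/\gamma$. So $(L,J)$ encompasses at most $2^{4p/\gamma}$ of our clusters. ∎

## 3. The CFLC Algorithm

The input is $A,w,F$, together with $0<\gamma\le1$ and $0<\delta\le1/2$. Set
$$\kappa=\frac1\delta\log\frac g{\gamma\delta},\qquad \eta=\frac\delta{410},\qquad \lambda_0=\log(2|X|+2).$$
Let $k=\lceil c_0\kappa\rceil$, with an absolute constant $c_0$ large enough that
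$$k\ge2\lceil32/\eta\rceil\qquad\text{and}\qquad kg(1-\eta)^{k-1}\le\eta\gamma.\tag{1}$$

### 3.1 The Algorithm

A *table* is a subarray of the array of cells $V(x,j)$, or the transpose of one. Fitting is symmetric in $r$ and $c$, so it has the same meaning in every table.

**Seeds.** Let $\Delta$ be the set of all numbers $a_1-a_2+a_3-a_4+2\tau w$, where $a_1,\dots,a_4$ are entries of $A$ and $\tau\in\{-1,0,1\}$. For a set $K$ of rows of a table, call $\rho,\rho'\in\mathbb R^K$ *equivalent* if
$$\operatorname{sign}(\rho_a-\rho_b-d)=\operatorname{sign}(\rho'_a-\rho'_b-d)\quad\text{for all }a,b\in K,\ d\in\Delta.$$
A *seed* is a pair $(K,\rho)$ with $1\le|K|\le k$, where $\rho$ ranges over one representative of each class.

For $K\subseteq X$, let $J(K,\rho)$ be the set of columns $j$ for which there is a $c$ such that $(a,j)$ fits $(\rho_a,c)$ for all $a\in K$. Membership means that there are $v_a\in V(a,j)$ with $|(v_a-\rho_a)-(v_b-\rho_b)|\le2w$ for all $a,b\in K$. Thus $J(K,\rho)$ depends only on the class of $\rho$.

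**Labels and tests.** A seed gives each column $y$ of its table a set of *labels*, each with an associated interval. We use two kinds.

- A *bracket label* is a tuple $(a,v,b,v')$ with $a,b\in K$, $v\in V(a,y)$ and $v'\in V(b,y)$. Its interval is $[v-\rho_a,\ v'-\rho_b]$.
- A *window label* is a pair $(a,v)$ with $a\in K$ and $v\in V(a,y)$. Its interval is $[v-\rho_a-2w,\ v-\rho_a]$.

In both cases each column also has a dummy label, whose interval is empty. A *labeling* is a set $Z$ of (column, label) pairs with at most one pair per column. A *test* is any set of such pairs.

For a row $x$ and a real $r$, let $E(x,r)$ consist of the pairs $(y,\ell)$ for which no $v\in V(x,y)$ has $v-r$ in the interval of $\ell$. Put $\mathcal E_x=\{E(x,r):r\in\mathbb R\}$.

As $r$ varies, $E(x,r)$ changes only at breakpoints of the form $v-v'+\rho_a$ or $v-v'+\rho_a+2w$, where $v,v'$ are entries of $A$. The order of these breakpoints, including ties, is determined by the class of $\rho$. Consequently:

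> $(**)$ The family $\mathcal E_x$ has size $N^{O(1)}$, is computable in polynomial time, and depends only on the class of $\rho$.

**Procedures.** Given labels and tests, $\mathrm{Cover}(h,Y_0)$ lists labelings that approximate, on all tests, every labeling of size $h$ that labels all of $Y_0$. It is constructed in Lemma 3. Two procedures call it.

$\mathrm{Discriminate}$ takes a table with column set $Y$. For each seed it uses bracket labels and the tests $\bigcup_x\mathcal E_x$. For each integer $h\in[\gamma|Y|,|Y|]$ and each $Z\in\mathrm{Cover}(h,\emptyset)$, it outputs the row set
$$\{x:\ |E\cap Z|\le14\eta h\text{ for some }E\in\mathcal E_x\}.$$

$\mathrm{Fit}(Y_0,Y)$ takes $Y_0\subseteq Y\subseteq[n]$ and works in the table $X\times Y$. For each seed it uses window labels, the tests $\bigcup_x\mathcal E_x$, and one more test consisting of all pairs. For each integer $h\in[|Y_0|,|Y|]$ and each $Z\in\mathrm{Cover}(h,Y_0)$, it outputs $(J,C)$. Here $J$ is the set of labeled columns, and $C_j$ is the midpoint of the interval of the label of $j$, or 0 for the dummy.

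**Algorithm 1 (CFLC).**

1. *Row phase.* For each nonempty $L_0\in\mathrm{Discriminate}(X\times[n])$, perform steps 2–4.
2. *Column phase.* Form a family $\mathcal B$ consisting of:
   - the set $[n]$;
   - each set $B$ output by $\mathrm{Discriminate}$ on the transpose of $L_0\times[n]$;
   - each intersection $B\cap B_s$ for such a $B$.

   Here $s$ is any column for which $A_{i,s+t}$ exists for all $(i,t)\in L_0$. The set $B_s$ consists of the columns $j$ for which $(L_0,\{j\})$ is a cluster of error $2w$ with the offsets $A_{i,s+t}$.
3. *Refinement.* Form the following pairs $(Y_0,Y)$, keeping those with $|Y_0|\ge\gamma n$:
   - $Y=B\cap J(K,\rho)$ and $Y_0=Y\cap J(K',\rho')$, for each $B\in\mathcal B$ and each two seeds of $X\times[n]$;
   - $Y_0=Y$, for each $Y\subseteq[n]$ with $|Y|<\lambda_0/\eta$.
4. *Validation.* For each such pair and each $(J,C)\in\mathrm{Fit}(Y_0,Y)$, let $L$ be the set of $x\in L_0$ that have at most $\delta|J|$ exceptions under $C$ and some offset. If $L\ne\emptyset$, output $(L,J)$ with these offsets and $C$.

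By step 4, every output is a $\delta$-cluster of error $w$.

### 3.2 Run-time

We count arithmetic operations and comparisons. For a fixed $K$, the equivalence classes are the faces of an arrangement of $N^{O(1)}$ hyperplanes in dimension $|K|$. There are therefore $N^{O(k)}$ of them. To enumerate them with representatives, insert the hyperplanes one at a time and solve each resulting system of strict and weak difference constraints by shortest paths. All seeds are found in time $N^{O(\kappa)}$.

Every call to Cover has $N^{O(1)}$ tests, at most $(kg)^2+1$ labels per column, and $h\ge\gamma|Y|$. By Lemma 3 it takes time $N^{O(\kappa)}$.

In step 3, for each size $h\in[\gamma n,\lambda_0/\eta)$ there are $\binom nh\le(e/\gamma)^{\lambda_0/\eta}=N^{O(\kappa)}$ sets. The sets $J(K,\rho)$ and $B_s$, and the offsets in step 4, are found by sorting interval endpoints. The loops are nested to constant depth, so the total time is $N^{O(\kappa)}$.

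### 3.3 The Guarantee of the CFLC Algorithm

The proof has two stages. Theorem 1 discriminates the rows in an arbitrary matrix. Theorem 2 then recovers the columns and a profile. We first need three lemmas. The first is Theorem 1 of Jiang, Munagala and Wang [6], specialized to unit weights and to voters who judge a committee by its best member.

**Lemma 1 ([6]).** Suppose each of finitely many voters assigns a score in $\mathbb R\cup\{-\infty\}$ to each member of a finite nonempty set of candidates. There is a nonempty set $K$ of at most $\lceil32/\eta\rceil$ candidates such that, for every candidate $x$, at most an $\eta$ fraction of the voters score $x$ strictly above all members of $K$.

In the next two lemmas, $Y$ is any finite set of columns, each with between 1 and $q$ labels. There are $M\ge1$ tests, and $\lambda=\log(2M)$. A *product distribution* $u$ chooses a label, or no label, independently in each column. We write $u_y(E)$ for the probability that column $y$ contributes a pair in $E$, and $u(E)=\sum_yu_y(E)$.

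**Lemma 2.** Given $u$, one can find in polynomial time a labeling $Z$ of positive probability such that every test $E$ satisfies
$$|E\cap Z|\le2u(E)+2\lambda\qquad\text{and}\qquad u(E)\le2|E\cap Z|+2\lambda.$$

*Proof.* For $Z$ drawn from $u$,
$$\mathbb E\,2^{|E\cap Z|}=\prod_y(1+u_y(E))\le2^{2u(E)},\qquad \mathbb E\,2^{-|E\cap Z|}=\prod_y\Big(1-\frac{u_y(E)}2\Big)\le2^{-u(E)/2}.$$
Divide each of the $2M$ variables $2^{\pm|E\cap Z|}$ by its expectation. The sum of these quotients has expectation $2M$. Fix the columns one at a time without increasing its conditional expectation, which the same product formulas compute. At the end, each quotient is at most $2M$. Taking logarithms gives both bounds. ∎

**Lemma 3 (Cover).** Given $1\le h\le|Y|$ and $Y_0\subseteq Y$, one can list labelings, each of which labels all of $Y_0$, with the following property. For every labeling $Z$ of size $h$ that labels all of $Y_0$, some listed $Z'$ satisfies, for all tests $E$,
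$$|E\cap Z'|\le4|E\cap Z|+6\eta h\qquad\text{and}\qquad|E\cap Z|\le4|E\cap Z'|+6\eta h.\tag{2}$$
The time is $(2M)^{O(\eta^{-1}\log(eq|Y|/h))}\cdot\operatorname{poly}(q,|Y|)$.

*Proof.* If $h<\lambda/\eta$, list all labelings of size $h$ that label all of $Y_0$. There are at most $(eq|Y|/h)^{\lambda/\eta}$ labelings of size $h$, which is within the bound. Assume now that $\lambda\le\eta h$.

Give every label the weight $h/(q|Y|)$. Give the choice "no label" weight 0 in $Y_0$ and weight 1 elsewhere. Normalizing in each column defines a product distribution. A *move* doubles, or halves, the weights of all pairs in one test. For every sequence of at most $\eta^{-1}\ln(eq|Y|/h)$ moves, apply Lemma 2 to the resulting distribution and list the labeling obtained.

Fix $Z$, and let $\Phi=-\ln\Pr_u[Z]\ge0$ for the current distribution $u$. Initially each column has total weight at most $1+h/|Y|$, so
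$$\Phi\le|Y|\ln(1+h/|Y|)+h\ln(q|Y|/h)\le h\ln(eq|Y|/h).$$
Doubling on $E$ changes $\Phi$ by
$$\sum_y\ln(1+u_y(E))-|E\cap Z|\ln2\ \le\ u(E)-\tfrac12|E\cap Z|.$$
Halving on $E$ changes it by
$$\sum_y\ln(1-u_y(E)/2)+|E\cap Z|\ln2\ \le\ |E\cap Z|-\tfrac12u(E).$$
Thus, whenever some test violates one of the inequalities
$$|E\cap Z|\le2u(E)+2\eta h,\qquad u(E)\le2|E\cap Z|+2\eta h,$$
some move lowers $\Phi$ by more than $\eta h$. One of the enumerated sequences therefore reaches a distribution with no violation. Combining these inequalities with Lemma 2 and $\lambda\le\eta h$ gives (2). ∎

We can now replace Theorem 1 of [15] by a statement that holds for all data.

**Theorem 1.** Consider a table with column set $Y$. Let $Y^*\subseteq Y$ have size $h\ge\gamma|Y|$, and let $C^*\in\mathbb R^{Y^*}$. Let $X^*$ be the set of rows that, with some offset, fit $C^*$ on all of $Y^*$, and assume $X^*\ne\emptyset$. Then $\mathrm{Discriminate}$ outputs a superset of $X^*$ in which every row, with some offset, fits $C^*$ on all but at most $\delta h$ columns of $Y^*$.

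*Proof.* For $x\in X^*$, fix an offset $R^*_x$ and witnesses $v_{xy}$, $y\in Y^*$. Put
$$z_{xy}=v_{xy}-R^*_x\in[C^*_y-w,\ C^*_y+w].$$
Apply Lemma 1 twice, with candidates $X^*$ and voters $Y^*$: once with scores $z_{xy}$ and once with scores $-z_{xy}$. Let $K$ be the union of the two committees, so $|K|\le k$ by (1). For every $x\in X^*$,
$$\min_{a\in K}z_{ay}\le z_{xy}\le\max_{a\in K}z_{ay}\quad\text{for all but at most }2\eta h\text{ columns }y\in Y^*.\tag{3}$$

The procedure tries a seed equivalent to $(K,R^*|_K)$. By $(**)$, we may describe its tests using the true offsets $R^*|_K$. Let $Z$ give each $y\in Y^*$ a bracket label whose interval is $[\min_{a\in K}z_{ay},\max_{a\in K}z_{ay}]$. Let $Z'$ be the labeling supplied by Lemma 3, and consider the row set that it produces.

If $x\in X^*$, then (3) gives $|E(x,R^*_x)\cap Z|\le2\eta h$. By (2), $|E(x,R^*_x)\cap Z'|\le14\eta h$, so $x$ is accepted.

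Conversely, if $x$ is accepted, then $|E(x,r)\cap Z'|\le14\eta h$ for some $r$. By (2), $|E(x,r)\cap Z|\le62\eta h\le\delta h$. In each of the remaining columns $y\in Y^*$, some $v\in V(x,y)$ has $v-r$ in the interval chosen by $Z$. That interval lies inside $[C^*_y-w,C^*_y+w]$, so $(x,y)$ fits $(r,C^*_y)$. ∎

**Theorem 2 (main theorem).** The CFLC algorithm is deterministic, runs in time
$$(mn)^{O\left(\frac1\delta\log\frac{2F+1}{\gamma\delta}\right)},$$
and outputs $\delta$-clusters of error $w$. Let $(L^*,J^*)$ be any cluster of error $w$ with $|J^*|\ge\gamma n$, with offsets $R^*$ and profile $C^*$. Then some output $(L,J)$ satisfies all of the following.

1. $L\supseteq L^*$ and $J\supseteq J^*$.
2. Every row of $L$ is $\delta$-close, and so are all but at most $\delta|J^*|$ columns of $J$.
3. If the cluster is row-separated, then $L=L^*$ and every column of $J$ is $\delta$-close. If it also has a sharp column, then $(L,J)$ is in addition a cluster of error $2w$, without exceptions.
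4. If the cluster is separated, then $(L,J)=(L^*,J^*)$.

*Proof.* For nonempty $K\subseteq L^*$, write $J(K)=J(K,R^*|_K)$. This set contains $J^*$. For a distribution $D$ on $L^*$, let
$$e_j(D)=\min_{c\in\mathbb R}\ \Pr_{x\sim D}\big[(x,j)\text{ does not fit }(R^*_x,c)\big].$$
We use three more lemmas. The first removes the columns that fit a given distribution badly.

**Lemma 4.** For every $D$ there is $K\subseteq L^*$, with $1\le|K|\le k$, such that $J(K)$ contains at most $\eta|J^*|$ columns with $e_j(D)\ge\eta$.

*Proof.* Let $K$ consist of $k$ independent draws from $D$, and fix $j$ with $e_j(D)\ge\eta$. The values $c$ that fit one drawn row form a union of at most $g$ closed bounded intervals. If $j\in J(K)$, then the least value that fits all draws is the left endpoint of one of these intervals.

Condition on one draw and fix one of its left endpoints. The other $k-1$ draws all fit this value with probability at most $(1-\eta)^{k-1}$. By (1),
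$$\Pr[j\in J(K)]\le kg(1-\eta)^{k-1}\le\eta\gamma.$$
The expected number of such columns in $J(K)$ is at most $\eta\gamma n\le\eta|J^*|$. ∎

A uniform $D$ controls only the average row. To control every row, we choose $D$ by the minimax theorem.

**Lemma 5.** Suppose that $\eta|J^*|\ge\lambda_0$ and $J^*\subseteq Y\subseteq[n]$. There are $K'\subseteq L^*$, with $1\le|K'|\le k$, and a set $J^+$ with $Y\cap J(K')\subseteq J^+\subseteq Y$, such that $(L^*,J^+)$ is an $18\eta$-cluster of error $w$.

*Proof.* Consider the following zero-sum game. The column player selects some columns of $Y$ and a value for each. The row player chooses $x\in L^*$. The column player pays
$$\#\{\text{exceptions of }x\text{ in the selected columns, with offset }R^*_x\}-\eta\cdot\#\{\text{selected columns}\}.$$
A value matters only through the subset of $L^*$ that it fits. So finitely many values per column suffice, and we regard them as labels. Selecting nothing costs 0, so the value of the game is at most 0.

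Let $\sigma$ and $D$ be optimal mixed strategies of the column and row players. Every pure strategy in the support of $\sigma$ is a best response to $D$. The payment is a sum over columns, so every such strategy selects all $j\in Y$ with $e_j(D)<\eta$.

Let $u$ be the product distribution with the same column marginals as $\sigma$. Under $u$, the expected number of exceptions of each $x\in L^*$ is at most $\eta$ times the expected number of selected columns.

Take $K'$ from Lemma 4 for $D$. At most $\eta|J^*|$ columns of $Y\cap J(K')$ have $e_j(D)\ge\eta$. Alter $u$ so that it always selects these columns, with arbitrary fixed labels. Now $u$ always selects all of $Y\cap J(K')\supseteq J^*$. Its expected number of selected columns, $U$, has not decreased and is at least $|J^*|$. Each row has at most $\eta U+\eta|J^*|\le2\eta U$ exceptions in expectation.

Apply Lemma 2 with one test per row of $L^*$, recording its exceptions, and one test containing all pairs. Here $\lambda\le\lambda_0\le\eta|J^*|$. We obtain a profile on a set $J^+$ with $Y\cap J(K')\subseteq J^+\subseteq Y$, and
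$$U\le2|J^+|+2\eta|J^*|\le3|J^+|.$$
Each row has at most $4\eta U+2\eta|J^*|\le6\eta U\le18\eta|J^+|$ exceptions. ∎

Lemma 5 shows only that a suitable profile exists. The last lemma finds one.

**Lemma 6.** Suppose that $Y_0\subseteq J^+\subseteq Y$, that $|Y_0|\ge\gamma n$, and that $(L^*,J^+)$ is an $18\eta$-cluster of error $w$. Then $\mathrm{Fit}(Y_0,Y)$ outputs a pair $(J,C)$, with $Y_0\subseteq J\subseteq Y$, for which every $x\in L^*$ has an offset with at most $\delta|J|$ exceptions.

*Proof.* Let $R^+$ and $C^+$ be offsets and a profile for $(L^*,J^+)$, and put $h=|J^+|$. If $(x,j)$ is an exception, set $z_{xj}=-\infty$. Otherwise set $z_{xj}=v_{xj}-R^+_x$ for a witness $v_{xj}$. Apply Lemma 1 to these scores, with candidates $L^*$ and voters $J^+$, to obtain $K$.

Define a labeling $Z$ of $J^+$ as follows. Give $j$ the window label $(a,v_{aj})$, where $a\in K$ maximizes $z_{aj}$. If this maximum is $-\infty$, use the dummy.

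Suppose that $(x,j)$ is not an exception and that $z_{xj}\le z_{aj}$. Both numbers are then within $w$ of $C^+_j$, so $z_{xj}\in[z_{aj}-2w,z_{aj}]$. For the offsets $R^+|_K$, this is the interval of the label. Hence the test $E=E(x,R^+_x)$ satisfies $|E\cap Z|\le18\eta h+\eta h=19\eta h$.

The procedure tries a seed $(K,\rho)$ equivalent to $(K,R^+|_K)$. By $(**)$, the same set $E$ equals $E(x,r_x)$ for this seed, for some real $r_x$. Let $Z'$ be the labeling supplied by Lemma 3, and let $(J,C)$ be the corresponding output. Then $Y_0\subseteq J\subseteq Y$.

If a pair $(j,\ell)\in Z'$ is not in $E$, then $(x,j)$ fits $(r_x,C_j)$. So by (2), $x$ has at most $|E\cap Z'|\le82\eta h$ exceptions. Applying (2) to the test of all pairs gives $h\le4|J|+6\eta h$, whence $h\le5|J|$. The number of exceptions is therefore at most $410\eta|J|=\delta|J|$. ∎

We now follow one branch of Algorithm 1.

*Step 1.* By Theorem 1, some $L_0$ contains $L^*$ and consists of $\delta$-close rows.

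*Step 2.* If the cluster is not row-separated, take $B=[n]$. Otherwise $L_0=L^*$. Apply Theorem 1 to the transposed table, with $Y^*=L^*$ and with $R^*$ as the profile. This gives a set $B\supseteq J^*$ of $\delta$-close columns.

Suppose, in this case, that there is also a sharp column $s$. For $x=(i,t)\in L^*$, $j\in J^*$ and a witness $v$ of $(x,j)$, the triangle inequality gives
$$|v-A_{i,s+t}-(C^*_j-C^*_s)|\le2w.$$
Thus $J^*\subseteq B_s$, and we replace $B$ by $B\cap B_s$.

*Step 3.* If $\eta|J^*|<\lambda_0$, take $Y_0=Y=J^+=J^*$. Otherwise take $K$ from Lemma 4 for the uniform distribution $D$, and put $Y=B\cap J(K)$. A column that is not $\delta$-close has $e_j(D)>\delta$, so $Y$ contains at most $\eta|J^*|$ such columns. Take $K'$ and $J^+$ from Lemma 5, and put $Y_0=Y\cap J(K')$.

In both cases step 3 forms the pair $(Y_0,Y)$, since $J(K,\rho)$ depends only on the class of $\rho$. Moreover, $J^*\subseteq Y_0\subseteq J^+\subseteq Y\subseteq B$.

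*Step 4.* By Lemma 6, some output satisfies
$$L^*\subseteq L\subseteq L_0\qquad\text{and}\qquad J^*\subseteq J\subseteq Y\subseteq B.$$
These inclusions give claims 1–3. Claim 4 follows from claims 1 and 3. The run-time was bounded in Subsection 3.2. ∎

**Remark 1.** The algorithm needs neither $\beta$ nor $\mu$. For every choice of them, the best output with at least $\beta m$ distinct rows has an objective at least that of an optimal cluster. When $F=0$, linear programming decides which outputs are clusters without exceptions. In that case the optimization problem is solved exactly whenever some optimal cluster is separated. For $F>0$, claim 4 recovers the rows, lags and columns exactly, although the accompanying profile may still have exceptions.

**Remark 2.** The analysis in [15] uses the estimate that an outside lagged row survives $|S|$ independent random columns of $J^*$ with probability at most $(3\gamma'g)^{|S|}$. A $\delta$-close row survives with probability at least $(1-\delta)^{|S|}$. So wherever that estimate is valid, the cluster is row-separated for every $\delta<1-3\gamma'g$, and claim 3 gives no row overhead. The column phase of [15] treats its reference column as sharp. Under that assumption, claim 3 also retains the bound $2w$ on all cells.

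**Remark 3.** For $F=0$ and $\gamma\le\delta$, the exponent in Theorem 2 is $O(\delta^{-1}\log(1/\gamma))$. By Observation 3, no algorithm that lists $\delta$-clusters and satisfies claim 1 can improve this by more than a constant factor.

### 3.4 Extensions

**Varying fuzziness and missing values.** Apart from the statement about sharp columns, the proofs use only that each cell holds at most $g$ entries of $A$. The fuzziness bound may therefore depend on the row, the column, or both. A missing entry is simply omitted from the sets $V(x,j)$, so it cannot serve as a witness.

**Anti-correlation.** As suggested in [15], append the negative of each row to the matrix. This doubles $m$, and Theorem 2 then covers clusters that contain both correlated and anti-correlated rows.

## 4. Related Work

Co-clustering of expression data was popularized by Cheng and Church [3]. Procopiuc et al. [12] used random discriminating sets for projective clustering, at the cost of doubling the cluster width. Melkman and Shaham [10] carried the method over to co-clusters with row offsets. Shaham, Sarne and Ben-Moshe added lags [14] and fuzziness [15]. Our model, and the sets $B_s$, come from [15]. We know of no earlier polynomial-time guarantee for this model with an error ratio below 2.

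Permitting a small fraction of exceptions is an established response to hardness in Boolean data. Mishra, Ron and Swaminathan [11] find a relaxed biclique with almost as many edges as a maximum biclique. Wang [16] gives an approximation scheme for quasi-bicliques that bounds the exceptions on both sides. These results involve no real offsets, lags or displacements. For real data, Ciaperoni, Gionis and Mannila [4] bound the entrywise error of nearly low-rank submatrices grown from sampled seeds. Their expansion step calls for a maximum-edge biclique.

Our tools come from other areas. Lemma 1 is due to Jiang, Munagala and Wang [6], and its constant has since been reduced, for example by Charikar et al. [2]. Lemma 2 is the method of conditional expectations, in the style of Raghavan [13]. The weight updates of Lemma 3 follow Littlestone's Winnow algorithm [8], and enumerating a learner's possible mistakes to obtain a cover appears in Ben-David, Pál and Shalev-Shwartz [1]. Lemma 4 is a standard argument from sample compression and $\varepsilon$-nets [7, 9]. What we add is the use of committees to bracket real values without rounding them, and the combination of these tools that yields Theorems 1 and 2.

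## 5. Discussion, Conclusions and Future Work

Encompassing an optimal cluster without exceptions is NP-hard for every error ratio. It remains hard for ratios below 2 even when the rows are known. Once an arbitrarily small fixed fraction of each row may be exceptional, ratio 1 is attainable in deterministic polynomial time, for all wide clusters at once. Separated clusters are recovered exactly.

The result is theoretical. We have not optimized the constants or run experiments, and the polynomial has a much higher degree than the one stated in [15].

Three questions remain open here. The first is whether the exponent can be made independent of $\delta$ when only one optimal cluster is wanted, a case that Observation 3 does not cover. The second is whether the dependence of the exponent on $F$ is necessary. The third is whether exceptions can be bounded in every column as well as in every row while still encompassing the whole cluster.
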